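# ESTIMATING THE INFORMATION BOUND WITH TWO KNOWN MARGINAL DISTRIBUTIONS: MINIMAX RATES AT LOW SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Let $P$ be a law on $[0,1]^d\times[0,1]^d$ which has known uniform marginals and dominates $\alpha$ times Lebesgue measure, $0<\alpha<1$. Bickel, Ritov and Wellner (1991) expressed the information bound $\sigma_h^2$ for $\int h\,dP$ through the ACE equations and gave a consistent estimator of it. We determine how far consistency can be improved when the solutions of these equations are Hölder of order $s\le1$, $s<d/4$. With one known marginal the classical rate $n^{-4s/(4s+d)}$ is attainable. With two, the minimax rate is
$$n^{-2s/d}\exp\{-(\kappa+o(1))\sqrt{\log n}\},\qquad \kappa=\frac2d\Big\{s(d-4s)\operatorname{arccosh}\frac1{1-\alpha}\Big\}^{1/2}.$$
If $P$ also has a density which is Hölder of order $\gamma\in(0,s]$, we find the exact minimax exponent. It changes form infinitely often as $\gamma\downarrow0$, and it is the classical exponent if and only if $\gamma\ge 2s(d-4s)/(3d+4s)$. The upper bounds hold for every bounded $h$. The lower bounds are proved for the quadrant correlation.

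*Key words and phrases.* Known marginals, ACE equations, minimax lower bounds, $U$-statistics, percolation.

## 1. Introduction.

Suppose that we observe $n$ independent copies of a pair $(X,Y)$ whose law $P$ is unknown but whose two marginal laws are given. Bickel, Ritov and Wellner (1991), henceforth BRW, assumed that $P$ dominates a positive multiple of the product of its marginals. They showed that the smallest asymptotic variance of a regular estimator of $\theta=Eh(X,Y)$ is
$$\sigma_h^2(P)=\min_{u,v}E\{h(X,Y)-\theta-u(X)-v(Y)\}^2. \tag{1.1}$$
This number fixes the length of an efficient confidence interval, and $\operatorname{Var}h-\sigma_h^2$ measures what knowledge of the marginals is worth. Remark 3 of BRW gives a consistent estimator of $\sigma_h^2$, without a rate. We ask how accurately it can be estimated by any method when the minimizers $u,v$ have smoothness $s$.

There is a natural guess. If only the law of $X$ is known, the bound is $Eh^2-E\{E(h|X)\}^2$, a quadratic functional of a regression with known design. For $s<d/4$ such functionals can be estimated at the rate $n^{-4s/(4s+d)}$. This rate goes back to the work of Bickel and Ritov (1988) on densities; see also Birgé and Massart (1995) and Laurent (1996). In (1.1) both design laws are known, and by Stone (1985) an additive fit converges as fast as a fit in one variable. One would therefore expect the same rate. We show that it cannot be attained, even near independence, unless the joint law is smooth enough.

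Later work on the model has mainly concerned $\theta$. Peng and Schick (2002) used least squares, Wang and Peng (2023) used empirical likelihood, and Liu, Mehta, Pal and Harchaoui (2024) gave finite-sample bounds for raking. Berrett (2024) replaced the known marginals by auxiliary samples and estimated the resulting variance. Portier and Segers (2019) proved consistency of the residual variance with a growing number of control variates. We know of no earlier minimax rate for (1.1).

The closest work concerns regression with an *unknown* design law. Robins, Li, Tchetgen and van der Vaart (2008), Robins et al. (2017) and Liu, Mukherjee, Newey and Robins (2017) developed $U$-statistics of high order for quadratic and bilinear functionals. The first two papers also truncate the kernels across resolution levels. The lower bounds of Robins et al. (2009) give the known-design rate. Aronow and Lopatto (2026) proved a nearly sharp lower bound, containing a stretched exponential factor, for a regression variance under a rough design density. Kong and Valiant (2018) estimated the explained variance of a high-dimensional linear model by replacing the inverse covariance matrix with a polynomial, and gave lower bounds for that problem.

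In our problem both design densities are constant, and the obstruction comes from the dependence alone. Each step of the alternating conditional expectations (ACE) algorithm of Breiman and Friedman (1985) carries a function from one coordinate to the other and shrinks it. A smaller function may oscillate faster without leaving a Hölder ball. Our least favorable laws pass a signal back and forth between $X$ and $Y$, through finer and finer scales and then back to a coarse one. The sign with which it returns affects $\sigma_h^2$, but can be learned only from a chain of observations linking all the scales.

Several tools are borrowed. Unbiased estimation of operator products is as in the papers just cited. The iteration used for Theorem 1 is the cascadic multigrid method of Bornemann and Deuflhard (1996). Tridiagonal matrices are the usual hard examples for iterative methods [Nemirovsky and Yudin (1983)]. The first step of Lemma 4 is the information–percolation inequality of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

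## 2. The rates.

Let $\mathbb X=[0,1]^d$, and fix a measurable $h:\mathbb X\times\mathbb X\to[-1,1]$ and a number $\alpha\in(0,1)$. We always assume:

(A1) Both marginals of $P$ are uniform on $\mathbb X$.

(A2) $P$ is at least $\alpha$ times Lebesgue measure.

Condition (A2) is (P3) of BRW. Under these conditions (1.1) has unique minimizers with $\int u=\int v=0$. They solve the ACE equations
$$u(X)+E\{v(Y)|X\}=E(h|X)-\theta,\qquad v(Y)+E\{u(X)|Y\}=E(h|Y)-\theta. \tag{2.1}$$
Fix $B>0$. Let $\mathbf P_s$ be the set of laws satisfying (A1), (A2) and

(A3) $u$ and $v$ have Hölder seminorms of order $s$ at most $B$.

Let $\mathbf P_{s,\gamma}$ be the subset on which also

(A4) $P$ has a density with Hölder seminorm of order $\gamma$ at most $B$.

For a class $\mathbf Q$ of laws put
$$r_n(\mathbf Q)=\inf_{\hat\sigma^2}\sup_{P\in\mathbf Q}E_P|\hat\sigma^2-\sigma_h^2(P)|,$$
where the infimum is over all estimators based on $n$ observations. The lower bounds are for
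$$h_0(x,y)=\operatorname{sgn}(x_1-\tfrac12)\operatorname{sgn}(y_1-\tfrac12).$$
Since $Eh_0=4P(X_1\le\frac12,Y_1\le\frac12)-1$, where subscripts denote first coordinates, this is the example of Section 4 of BRW.

Throughout,
$$t=s/d,\qquad \rho=1-\alpha,\qquad \tau=\operatorname{arccosh}(1/\rho),\qquad \kappa=2\sqrt{t(1-4t)\tau},\qquad L=\log n.$$
Positive constants $c,C$ depend only on $d,s,\gamma,\alpha,B$, and all bounds are for sufficiently large $n$.

**THEOREM 1.** *Suppose that $0<s\le1$ and $s<d/4$.*

(i) *For every $h$ with $|h|\le1$,*
$$r_n(\mathbf P_s)\le n^{-2s/d}\exp\{-\kappa L^{1/2}+CL^{1/4}\}.$$

(ii) *For $h=h_0$,*
$$r_n(\mathbf P_s)\ge cL^{-3/2}\,n^{-2s/d}\exp\{-\kappa L^{1/2}\}.$$

For $0<\gamma\le s$ put $g=\gamma/d$ and $\omega=1-\gamma/s$. Define
$$c_{2k+1}=\frac{1+2\omega+\cdots+2\omega^k}{2t}\quad(k\ge0),\qquad c_{2k}=\frac{2(1+\omega+\cdots+\omega^{k-1})}{2t+g}\quad(k\ge1),$$
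and
$$\lambda=\min_{q\ge1}\frac{q+1}{2+c_q}. \tag{2.2}$$
The minimum is attained because $c_q$ is bounded. Equivalently,
$$\max_{q\ge1}(\lambda c_q-q)=1-2\lambda. \tag{2.3}$$

**THEOREM 2.** *Suppose that $0<\gamma\le s\le1$ and $s<d/4$.*

(i) *For every $h$ with $|h|\le1$, $r_n(\mathbf P_{s,\gamma})\le L^Cn^{-\lambda}$.*

(ii) *For $h=h_0$, $r_n(\mathbf P_{s,\gamma})\ge cn^{-\lambda}$.*

**PROPOSITION 1.** *Under the conditions of Theorem 2,*
$$\frac{2s}d<\lambda\le\frac{4s}{4s+d},$$
*with equality on the right if and only if $\gamma\ge2s(d-4s)/(3d+4s)$. As $\gamma\downarrow0$, we have $\lambda\to2s/d$, and the minimizing $q$ in* (2.2) *tends to infinity.*

PROOF. We have $c_q\le q/(2t)$, and $c_q\to q/(2t)$ as $\gamma\downarrow0$. The corresponding ratios $2t(q+1)/(q+4t)$ decrease strictly to $2t$. This gives the left inequality and the last assertion.

The term $q=1$ of (2.2) is $\lambda_1=4t/(1+4t)$. Thus $\lambda=\lambda_1$ exactly when $\lambda_1c_q-q\le1-2\lambda_1$ for all $q$. For $q=2$ this says $g\ge2t(1-4t)/(3+4t)$. In that case
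$$\omega\le\frac{1+12t}{3+4t}\le\frac{1+4t}2.$$
Hence $\lambda_1(c_{q+2}-c_q)\le\lambda_1\omega/t\le2$, and the remaining inequalities follow by induction. □

**Remarks and further problems.**

1. *One margin and two.* Take $d=1$ and $s=1/8$. With one known margin the rate $n^{-1/3}$ is attainable. With two, the exponent over $\mathbf P_s$ is $1/4$. Over $\mathbf P_{s,\gamma}$ it returns to $1/3$ exactly when $\gamma\ge1/28$.

2. *Laws near independence.* The laws used for Theorem 1(ii) have singular parts, but the exponent $2s/d$ does not depend on this. The densities used for Theorem 2(ii) tend uniformly to 1. Let $\gamma\downarrow0$ and use Theorem 1(i). It follows that, for $h_0$ and any fixed $\varepsilon>0$, the minimax risk over the members of $\mathbf P_s$ with a continuous density in $[1-\varepsilon,1+\varepsilon]$ is $n^{-2s/d+o(1)}$.

3. *Additive regression.* The proofs apply unchanged if $h(X,Y)$ is replaced by an observed response in $[-1,1]$. They then give the rates for the residual variance of the best additive predictor under known marginal designs. The regression itself is not assumed to be additive.

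4. *What is not proved.* We do not treat $s\ge d/4$, or $1<s<d/4$ when $d\ge5$. The factors $\exp(CL^{1/4})$ and $L^C$ are not claimed to be optimal. Our estimators use $\alpha$, $s$ and $\gamma$, and we have not studied adaptation or computation. The lower bounds need some restriction on $h$, since $\sigma_h^2=0$ for additive $h$, but we have not characterized the functions for which they hold.

## 3. Proof of the upper bounds.

We begin by writing (2.1) as one equation. Let $\Omega$ be the disjoint union of two copies of $\mathbb X$, one for $X$ and one for $Y$, each with Lebesgue measure. Let $\mathbf H\subset L_2(\Omega)$ consist of the functions with integral zero on each copy. Define
$$S(a,b)=\big(E\{b(Y)|X=\cdot\},\ E\{a(X)|Y=\cdot\}\big),\qquad A=I+S.$$
The operator $S$ is self-adjoint and Markov, and it preserves $\mathbf H$. By (A2), $P$ is a mixture, with weights $\alpha$ and $\rho$, of the uniform law and another law satisfying (A1). Hence $\|S\|\le\rho$ on $\mathbf H$.

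Put $f=(u,v)$, and let $\mu\in\mathbf H$ be the pair of right sides in (2.1). Then
$$Af=\mu,\qquad \sigma_h^2=\operatorname{Var}h-\psi,\qquad \psi=\langle\mu,f\rangle=\langle f,Af\rangle. \tag{3.1}$$
The sample variance estimates $\operatorname{Var}h$ with error $O(n^{-1/2})$, so it suffices to estimate $\psi$.

Let $E_j$ denote averaging over the dyadic cubes of side $2^{-j}$ in $\Omega$, and let $\Pi_j=E_j-E_0$. Conditions (A3) and (A4) give, respectively,
$$\|(I-E_j)f\|\le C2^{-js},\qquad \|(I-E_j)S\|\le C2^{-j\gamma}. \tag{3.2}$$
A *chain* is a functional of the form
$$\langle\mu,\Pi_{j_1}S\Pi_{j_2}\cdots S\Pi_{j_q}\mu\rangle. \tag{3.3}$$
We approximate $\psi$ by a fixed linear combination of chains and estimate each chain without bias.

For Theorem 2 the chains are indexed by *words* $w=(\ell_1,\dots,\ell_q)$ over a finite alphabet of nonnegative numbers. Given a nonnegative function $\delta$ of two letters, set
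$$\Phi(w)=t(\ell_1+\ell_q)+\sum_{i<q}\delta(\ell_i,\ell_{i+1}).$$
A subword is a nonempty block of consecutive letters. Call $w$ *admissible* if every subword, including $w$ itself, has $\Phi<\lambda$. The *interior* of $w$ is $(\ell_2,\dots,\ell_{q-1})$, which is empty if $q\le2$.

We need three lemmas. Their proofs are in Section 5.

**The three lemmas.**

**LEMMA 1.** *Under* (A1), *if $q<n$, the chain* (3.3) *has an unbiased estimator with standard deviation at most*
$$\frac{8(q+1)^{3/2}}{\sqrt n}\prod_{i=1}^q\Big(1+2\sqrt{(q+1)2^{dj_i}/n}\Big).$$

**LEMMA 2.** *Let $Q_\ell$, indexed by the alphabet, be orthogonal projections whose sum is the identity of $\mathbf H$. Put $S_w=(-1)^{q-1}Q_{\ell_1}SQ_{\ell_2}\cdots SQ_{\ell_q}$. If only finitely many words are admissible, then*
$$\sum_{w\ \mathrm{admissible}}\langle\mu,S_w\mu\rangle-\psi=\sum_wb(w)\langle f,S_wf\rangle.$$
*Here $|b(w)|\le1$, and $b(w)=0$ unless $\Phi(w)\ge\lambda$ and the interior of $w$ is admissible or empty.*

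**LEMMA 3.** *If $\delta(\ell,\ell')\ge g\max(\ell,\ell')$, every admissible word satisfies $\sum_i(\ell_i-1)^+\le1-2\lambda$.*

Let $j_*$ be the largest integer with $2^{dj_*}\le n/L^3$. All our chains will have $q=O(L)$. In Lemma 1 the factors with $j_i=j_*$ then have product $\{1+O(1/L)\}^{O(L)}=O(1)$.

**PROOF OF THEOREM 1(i).** Put
$$k_n=\{t(1-4t)L/\tau\}^{1/2},\qquad M=\lceil L^{1/4}\rceil,\qquad J=\lfloor k_n/M\rfloor-1, \tag{3.4}$$
so that $2\tau k_n=\kappa L^{1/2}$. Let $j(0)=j_*$. For $1\le a\le J$, let $j(a)$ be the largest integer with $2^{dj(a)}\le ne^{aM\tau/t}$. Let $V_a$ be the range of $\Pi_{j(a)}$, and let $S_a$ be the operator $\Pi_{j(a)}S$ on $V_a$. The spaces $V_a$ increase with $a$.

Write $\|\cdot\|_A^2=\langle\cdot,A\,\cdot\rangle$. The projection of $f$ on $V_a$ in this norm is $\bar f_a=(I+S_a)^{-1}\Pi_{j(a)}\mu$. By (3.2),
$$\|f-\bar f_0\|_A\le CL^{3t}n^{-t},\qquad \|f-\bar f_a\|_A\le Cn^{-t}e^{-aM\tau}\quad(a\ge1). \tag{3.5}$$

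Let $T_M$ be the Chebyshev polynomial of degree $M$, and put $\chi(x)=T_M(-x/\rho)/T_M(1/\rho)$. Then $|\chi|\le2e^{-M\tau}$ on $[-\rho,\rho]$. Since $\chi(-1)=1$, the function $\tilde\chi(x)=\{1-\chi(x)\}/(1+x)$ is a polynomial. With $M_0=\lceil L/\log(1/\rho)\rceil$, define
$$f_0=\sum_{i=0}^{M_0-1}(-S_0)^i\Pi_{j(0)}\mu,\qquad f_a=\chi(S_a)f_{a-1}+\tilde\chi(S_a)\Pi_{j(a)}\mu.$$
Then $\|f_0-\bar f_0\|_A\le C/n$ and $f_a-\bar f_a=\chi(S_a)(f_{a-1}-\bar f_a)$.

The operator $\chi(S_a)$ commutes with $I+S_a$, so its $A$-norm is at most $2e^{-M\tau}$. Also $\|f_{a-1}-\bar f_a\|_A\le\|f_{a-1}-f\|_A$, because $f_{a-1}\in V_a$. Therefore
$$\|f-f_a\|_A\le Cn^{-t}e^{-aM\tau}+2e^{-M\tau}\|f-f_{a-1}\|_A,$$
and so $\|f-f_J\|_A\le C2^JL^{3t}n^{-t}e^{-JM\tau}$. Put $\psi_n=2\langle\mu,f_J\rangle-\langle f_J,Af_J\rangle$. As $JM\ge k_n-2M$,
$$0\le\psi-\psi_n=\|f-f_J\|_A^2\le n^{-2t}\exp\{-\kappa L^{1/2}+CL^{1/4}\}. \tag{3.6}$$

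Now expand the polynomials, and merge adjacent projections by $\Pi_j\Pi_{j'}=\Pi_{\min(j,j')}$. This writes $\psi_n$ as a combination of chains whose coefficients do not depend on $P$ and have absolute sum at most $M_0^2C^{JM}$. In each chain, $j(0)$ occurs at most $2M_0$ times and every other $j(a)$ at most $2M$ times. An occurrence of $j(a)$, $a\ge1$, contributes at most $CL^{1/2}e^{aM\tau/(2t)}$ to the product in Lemma 1. Thus $\psi_n$ has an unbiased estimator with standard deviation at most
$$n^{-1/2}\exp\Big\{\frac{\tau}{2t}M^2J(J+1)+CL^{1/2}\log L\Big\}.$$
By (3.4), $M^2J(J+1)\le k_n^2-Mk_n$ and $\tau k_n^2/(2t)=(\frac12-2t)L$. The standard deviation is therefore at most $n^{-2t}\exp(-cL^{3/4})$. Together with (3.6), this proves the claim. □

**PROOF OF THEOREM 2(i).** Define $\ell(j)$ by $2^{dj}=n^{\ell(j)}$. Let $j^*$ be the least integer with $2t\ell(j^*)\ge\lambda$. Since $\lambda>2t$, we have $j^*>j_*$. The alphabet consists of $0$ and the numbers $\ell(j)$, $j_*<j\le j^*$. On $\mathbf H$ put
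$$Q_0=\Pi_{j_*},\qquad Q_{\ell(j)}=\Pi_j-\Pi_{j-1}\quad(j_*<j<j^*),\qquad Q_{\ell(j^*)}=I-\Pi_{j^*-1}.$$
Take $\delta(0,0)=\log(1/\rho)/L$, and $\delta(\ell,\ell')=g\max(\ell,\ell')$ otherwise. By (3.2) and the self-adjointness of $S$,
$$\|Q_\ell f\|\le Cn^{-t\ell},\qquad \|Q_\ell SQ_{\ell'}\|\le Cn^{-\delta(\ell,\ell')}, \tag{3.7}$$
and the last constant may be taken to be 1 when $\ell=\ell'=0$.

There are $O(L)$ letters, and the nonzero ones exceed $1/2$. An admissible word therefore has a bounded number of nonzero letters and length $O(L)$. It follows that there are at most $L^C$ admissible words, and at most $L^C$ words with $b(w)\ne0$ in Lemma 2. For each of the latter, (3.7) gives
$$|\langle f,S_wf\rangle|\le Cn^{-\Phi(w)}\le Cn^{-\lambda}.$$
Hence the sum over admissible words differs from $\psi$ by at most $L^Cn^{-\lambda}$.

No admissible word contains $\ell(j^*)$. So for admissible $w$, $\langle\mu,S_w\mu\rangle$ is a signed sum of a bounded number of chains. By Lemmas 1 and 3 it has an unbiased estimator with standard deviation at most
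$$L^Cn^{-1/2}\prod_in^{(\ell_i-1)^+/2}\le L^Cn^{-\lambda}.$$
Summing these estimators completes the proof. □

## 4. Lower bounds.

We first reduce to a problem with a binary response. We then describe a random family of laws and choose its parameters separately for the two theorems.

**A reduction.** The map $x\mapsto x'=(|2x_1-1|,x_2,\dots,x_d)$ is 2-Lipschitz and preserves Lebesgue measure. Take any law of a triple $(X',Y',W)$ with $X',Y'$ uniform and $W=\pm1$. Let $U$ be an independent fair sign. Define $X$ and $Y$ to be the preimages of $X'$ and $Y'$ with
$$\operatorname{sgn}(X_1-\tfrac12)=U,\qquad \operatorname{sgn}(Y_1-\tfrac12)=UW.$$
Then $h_0(X,Y)=W$, and observing $(X,Y)$ is equivalent to observing the triple and $U$. Each of $U$ and $UW$ is independent of the triple. Hence (A1) holds, and the solutions of (2.1) are the ACE solutions for the response $W$ on $(X',Y')$.

As reference law for the triple take the product of two uniform laws and a fair sign. If the law of the triple dominates $\alpha$ times the reference law, then (A2) holds. If it has density $p_0(x',y')+Wp_1(x',y')$, then $P$ has density $p_0(x',y')+h_0(x,y)p_1(x',y')$. When $p_1$ vanishes on the boundary of $\mathbb X\times\mathbb X$, the Hölder seminorm of this density is at most six times the larger of those of $p_0$ and $p_1$.

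We may therefore drop the primes and work with $(X,Y,W)$, replacing $h$ by $W$ and $B$ by $B/6$.

**Layers and signs.** Fix $q\ge1$, and let $1/\nu$ be the least power of $2^d$ which is at least $q+2$. Choose nonoverlapping cubes $R_0,\dots,R_{q+1}\subset\Omega$ of volume $\nu$, which we call layers. The odd layers lie in the $X$ copy and the even layers in the $Y$ copy. Divide $R_i$ into $N_i$ congruent cubical cells, with $N_0=N_{q+1}=1$. Give the cells $\Delta$ independent fair signs $\zeta_\Delta$. Write $\zeta_0,\zeta_{q+1}$ for the signs of the two end layers, and put
$$\vartheta=\zeta_0\zeta_{q+1}.$$

Fix a nonzero Lipschitz function $\phi$ on $[-\frac12,\frac12]^d$ which vanishes on the boundary and satisfies $|\phi|\le1$ and $\phi(-\xi)=-\phi(\xi)$. A point of a cell has a relative position $\xi\in[-\frac12,\frac12]^d$. For $1\le i\le q$, let $\phi_i$ equal $\zeta_\Delta\phi(\xi)$ on each cell $\Delta$ of $R_i$. For $i=0,q+1$, let $\phi_i$ equal $\zeta_i|\phi(\xi)|$ on $R_i$. Each $\phi_i$ vanishes off $R_i$. In a product $\phi_i\phi_{i+1}$, one factor is a function of $x$ and the other of $y$.

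Both constructions will have the following two properties. First, the law of $(X,Y,W)$ is obtained from a law of $(X,Y)$ and an independent fair $W$ by adding the signed density
$$W(\beta_0\phi_0\phi_1+\beta_q\phi_q\phi_{q+1}). \tag{4.1}$$
Second, $S$ acts on the span of $\phi_1,\dots,\phi_q$ by a nonrandom symmetric tridiagonal matrix $\Gamma$ with zero diagonal.

Let $G=(I+\Gamma)^{-1}$. Since $\phi_1$ and $\phi_q$ integrate to zero, (4.1) gives $EW=0$ and
$$\mu=\nu\|\phi\|_1(\beta_0\zeta_0\phi_1+\beta_q\zeta_{q+1}\phi_q),\qquad f=\nu\|\phi\|_1\sum_{i=1}^q(\beta_0\zeta_0G_{i1}+\beta_q\zeta_{q+1}G_{iq})\phi_i.$$
The cells of $R_i$ have side $(\nu/N_i)^{1/d}$, and $f$ vanishes on all cell boundaries. As $\nu^{1-t}\le1$, the Hölder seminorms of order $s$ of $u$ and $v$ are at most
$$C\max_{1\le i\le q}N_i^t(\beta_0|G_{i1}|+\beta_q|G_{iq}|), \tag{4.2}$$
with $C$ independent of $q$. By (3.1), $\sigma_h^2$ equals a nonrandom number plus $\eta\vartheta$, where $\eta$ is nonrandom and
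$$|\eta|=2\|\phi\|_1^2\|\phi\|_2^2\,\nu^3\beta_0\beta_q|G_{1q}|. \tag{4.3}$$
If $D_p$ is the determinant of the lower right $p\times p$ block of $I+\Gamma$, with $D_0=1$, Cramer's rule gives
$$|G_{i1}|=\Gamma_{12}\Gamma_{23}\cdots\Gamma_{i-1,i}\,D_{q-i}/D_q. \tag{4.4}$$

The next lemma, also proved in Section 5, limits what can be learned about $\vartheta$.

**LEMMA 4.** *Suppose that, given the signs, the data are $n$ iid copies of a pair $(\mathcal D,\epsilon)$, where the law of $\mathcal D$ does not depend on the signs and $\epsilon=\pm1$. Either $\mathcal D$ specifies nothing and $\epsilon$ is fair, or $\mathcal D$ specifies cells $\Delta,\Delta'$ in consecutive layers and a number $b\in[0,1]$, and $E(\epsilon|\mathcal D,\zeta)=b\zeta_\Delta\zeta_{\Delta'}$. Suppose that for all cells $\Delta\subset R_i$ and $\Delta'\subset R_{i+1}$,*
$$E\big[b^2\,1\{\mathcal D\text{ specifies }\Delta,\Delta'\}\big]\le\frac{a_i}{N_iN_{i+1}},$$
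*where $a_i\le1$, and that $N_1,\dots,N_q\ge4n$. Then*
$$E\big[E(\vartheta|\mathrm{data})^2\big]\le n\prod_{i=0}^qa_i\prod_{i=1}^q\frac{4n}{N_i}. \tag{4.5}$$

The posterior expected absolute error of any estimator of $\sigma_h^2$ is at least $|\eta|\{1-|E(\vartheta|\mathrm{data})|\}$. Consequently, if all the laws belong to $\mathbf Q$ and the right side of (4.5) is at most $1/4$, then
$$r_n(\mathbf Q)\ge|\eta|/2. \tag{4.6}$$

**PROOF OF THEOREM 1(ii).** Take $k=\lceil k_n\rceil$, with $k_n$ as in (3.4). Let $q=2k-1$ and $i^*=\min(i,2k-i)$. Let $N_i$ be the least power of $2^d$ which is at least $4ne^{\tau i^*/t}$. Put $\beta_0=\beta_q=\beta=c_0n^{-t}$, for a small constant $c_0$.

For $1\le i<q$ define a law $P_i$ of $(X,Y)$ as follows. Choose a cell $\Delta$ of $R_i$, a cell $\Delta'$ of $R_{i+1}$ and a point $\xi\in[-\frac12,\frac12]^d$, uniformly and independently. Take the point of $\Delta$ with relative position $\zeta_\Delta\xi$ and the point of $\Delta'$ with relative position $\zeta_{\Delta'}\xi$. These points are uniform on $R_i$ and $R_{i+1}$, and
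$$\phi_i=\phi_{i+1}\qquad P_i\text{-almost surely}. \tag{4.7}$$

Subtract the marginals of $(\nu/2)\sum_iP_i$ from the uniform marginals. What remains has density $1/2$ on $R_1$ and $R_q$, density 0 on $R_2,\dots,R_{q-1}$, and density 1 elsewhere. Its mass on each copy is $1-(q-1)\nu/2$. Let $P_*$ be the product of these two remaining measures, divided by that mass. Give $(X,Y)$ the law
$$\alpha\,\mathrm{Lebesgue}+\rho P_*+\frac{\rho\nu}2\sum_{i=1}^{q-1}P_i,$$
and add (4.1). The marginals are uniform. On the two rectangles carrying (4.1), $\rho P_*$ has density at least $\rho/2\ge\beta$. Hence (A2) holds.

The first two components are product measures whose factors have constant density on each layer, so they contribute nothing to $S\phi_i$ for $1\le i\le q$. By (4.7), the third gives $\Gamma_{i,i+1}=\rho/2$. The recursion $D_p=D_{p-1}-(\rho/2)^2D_{p-2}$ then has the solution $D_p=(\rho/2)^p\sinh\{(p+1)\tau\}/\sinh\tau$. By (4.4),
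$$|G_{i1}|=\frac2\rho\,\frac{\sinh\{(q+1-i)\tau\}}{\sinh\{(q+1)\tau\}},$$
which lies between $ce^{-i\tau}$ and $Ce^{-i\tau}$. By symmetry $|G_{i1}|+|G_{iq}|\le Ce^{-\tau i^*}$. Thus (4.2) is at most $Cc_0$, and (A3) holds for small $c_0$.

To apply Lemma 4, disclose for each observation whether it came from the absolutely continuous part or from one of the $P_i$. This can only reduce the Bayes risk. There are three cases.

An observation from $P_i$ consists of two uniformly chosen cells, a uniform relative position in the first, and the exact value of $\zeta_\Delta\zeta_{\Delta'}$. So we may take $b=1$ and $a_i=1$ for $1\le i<q$.

On a rectangle carrying (4.1) the density is $p(1+b\epsilon\zeta_\Delta\zeta_{\Delta'})$. Here $p\ge1/2$ is a constant, $0\le b\le\beta/p$, and $\epsilon$ is the sign of the term in (4.1) with the $\zeta$'s removed. The statistic $(\Delta,\Delta',b,\epsilon)$ is sufficient. Reflection of the cell in $R_1$ or $R_q$ through its center preserves $b$ and reverses $\epsilon$. So the hypotheses hold with $a_0=a_q=2\beta^2$.

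All other observations have a likelihood which does not depend on the signs.

Since $\sum_ii^*=k^2$, the right side of (4.5) is at most
$$4c_0^4n^{1-4t}e^{-\tau k^2/t}\le4c_0^4\le1/4.$$
Finally $\nu\ge cL^{-1/2}$, so (4.3) gives $|\eta|\ge cL^{-3/2}n^{-2t}e^{-2\tau k_n}$. The result follows from (4.6). □

**PROOF OF THEOREM 2(ii).** Let $q$ attain the minimum in (2.2); it does not depend on $n$. Define a symmetric sequence $\ell_1,\dots,\ell_q$ as follows. For odd $q$ the central term is $\lambda/(2t)$. For even $q$ the two central terms are $\lambda/(2t+g)$. Each step outward multiplies the term by $\omega$. Then $\sum_i\ell_i=\lambda c_q$, and so
$$\sum_i(\ell_i-1)=1-2\lambda>0. \tag{4.8}$$
All the terms are at least 1. For $q\le2$ this is immediate from (4.8). For $q\ge3$, the interior terms contribute $\lambda c_{q-2}-(q-2)\le1-2\lambda$ to (4.8), by (2.3). Hence the two end terms, which are the smallest, are at least 1.

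Let $N_i$ be the least power of $2^d$ which is at least $4n^{\ell_i}$. For a small constant $c_0$ put
$$\beta_0=\beta_q=c_0n^{-t\ell_1},\qquad \beta_i=c_0n^{-g\max(\ell_i,\ell_{i+1})}\quad(1\le i<q).$$
Give $(X,Y)$ the density $1+\sum_{i=1}^{q-1}\beta_i\phi_i\phi_{i+1}$, and add (4.1). The marginals are uniform and the density tends uniformly to 1, so (A1) and (A2) hold. For $0\le i\le q$, the Hölder seminorm of order $\gamma$ of $\beta_i\phi_i\phi_{i+1}$ is at most $C\beta_i\max(N_i,N_{i+1})^g\le Cc_0$, where we use $g\le t$ at the two ends. This gives (A4).

Here $\Gamma_{i,i+1}=\nu\|\phi\|_2^2\beta_i$, and the determinants in (4.4) tend to 1. Thus $\beta_0|G_{i1}|$ is within constant factors of $\beta_0\beta_1\cdots\beta_{i-1}$. On the rising part of the sequence, $t\ell_i+g\ell_{i+1}=t\ell_{i+1}$. Hence, up to and including the first central index,
$$\beta_0\beta_1\cdots\beta_{i-1}=c_0^in^{-t\ell_i}. \tag{4.9}$$
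Beyond that index the product decreases while $n^{-t\ell_i}$ does not. By symmetry the same bounds apply to $\beta_q|G_{iq}|$. So (4.2) is at most $Cc_0$, which gives (A3). From (4.9) and the choice of the central terms,
$$\beta_0\beta_1\cdots\beta_q=c_0^{q+1}n^{-\lambda}. \tag{4.10}$$

On the rectangle formed by $R_i$ and $R_{i+1}$ the density is $1+b\epsilon\zeta_\Delta\zeta_{\Delta'}$, with $b=\beta_i|\phi_i\phi_{i+1}|$. Off these rectangles it is 1. The reflection argument of the previous proof shows that Lemma 4 applies with $a_i=\beta_i^2$. By (4.8) and (4.10), the right side of (4.5) is at most
$$n\cdot c_0^2n^{-2\lambda}\cdot n^{-(1-2\lambda)}=c_0^2\le1/4.$$
By (4.3) and (4.10), $|\eta|\ge cn^{-\lambda}$. Now apply (4.6). □

## 5. Proofs of the lemmas.

**PROOF OF LEMMA 1.** Regard an observation $z=(x,y)$ as a pair of points of $\Omega$, one in each copy. An *orientation* of $z$ calls one of these points $z^-$ and the other $z^+$. Let $\pi_j$ be the kernel of $\Pi_j$, and set
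$$H(z_0,\dots,z_q)=h(z_0)h(z_q)\sum_{\text{orientations}}\ \prod_{i=1}^q\pi_{j_i}(z_{i-1}^+,z_i^-).$$
Let $\bar\mu=(E(h|X),E(h|Y))$, so that $\Pi_j\bar\mu=\Pi_j\mu$. With sums over the two orientations of $Z=(X,Y)$,
$$\text{(a)}\qquad E\sum h(Z)a(Z^+)=\langle\bar\mu,a\rangle,\qquad E\sum a(Z^-)b(Z^+)=\langle a,Sb\rangle.$$
Hence the mean of $H$ at independent observations is (3.3). Our estimator $\hat\Lambda$ is the average of $H$ over ordered $(q+1)$-tuples of distinct observations.

For $\mathcal J\subset\{0,\dots,q\}$, let $H_{\mathcal J}$ be the conditional expectation of $H$ given the arguments in $\mathcal J$. In the decomposition of Hoeffding (1948), $\hat\Lambda-E\hat\Lambda$ is a sum over nonempty $\mathcal J$ of completely degenerate $U$-statistics. The kernel indexed by $\mathcal J$ has norm at most $\|H_{\mathcal J}\|_2$, also after symmetrization. Its $U$-statistic therefore has variance at most $\|H_{\mathcal J}\|_2^2/\binom n{|\mathcal J|}$. Since $\binom np\ge(n/p)^p$,
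$$\text{(b)}\qquad \operatorname{sd}(\hat\Lambda)\le\sum_{\mathcal J\ne\varnothing}\Big(\frac{q+1}n\Big)^{|\mathcal J|/2}\|H_{\mathcal J}\|_2.$$

The projection $E_0$ commutes with $S$ and with every $E_j$. Thus
$$\Pi_jS\cdots S\Pi_{j'}=E_jS\cdots SE_{j'}(I-E_0).$$
The operator $E_jS\cdots SE_{j'}$ is Markov. For fixed first argument, its kernel is a probability density which is constant on cubes of volume $2^{-dj'}$. Consequently $\Pi_jS\cdots S\Pi_{j'}$ has norm at most 2 on $L_\infty$, and its kernel $K$ satisfies
$$\text{(c)}\qquad \sup_{x\in\Omega}\int_\Omega K(x,y)^2\,dy\le2^{dj'}.$$

Let $\mathcal J=\{i_0<\dots<i_p\}$. By (a), $H_{\mathcal J}$ is a sum over $2^{p+1}$ orientations of terms
$$a(z_{i_0})\,b(z_{i_p})\prod_{l=1}^pK_l(z_{i_{l-1}}^+,z_{i_l}^-),$$
where $|a|,|b|\le2$ and $K_l$ satisfies (c) with $j'=j_{i_l}$. Square such a term, bound $a$ and $b$, and integrate out $z_{i_p},z_{i_{p-1}},\dots$ in that order. Each $z^-$ is uniform on its copy, so (c) applies at every step. This gives
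$$\|H_{\mathcal J}\|_2\le8\prod_{l=1}^p2\cdot2^{dj_{i_l}/2}.$$
Insert this in (b). Sum over the $q+1$ values of $i_0$ and over all subsets $\{i_1,\dots,i_p\}$ of $\{1,\dots,q\}$ to obtain the stated bound. □

**PROOF OF LEMMA 2.** Let $a(w)$ be the indicator of admissibility, and let $T=\sum_wa(w)S_w$, summed over nonempty words. By (3.1), the difference in the lemma is $\langle f,(ATA-A)f\rangle$. Writing $\ell w$ and $w\ell$ for concatenations, we have
$$SS_w=-\sum_\ell S_{\ell w},\qquad S_wS=-\sum_\ell S_{w\ell},\qquad A=\sum_{w\text{ of length }1}S_w-\sum_{w\text{ of length }2}S_w.$$
Hence $ATA-A=\sum_wb(w)S_w$, where $b(w)=a(w)-1$ for a single letter, and for $q\ge2$
$$\text{(a)}\qquad b(w)=a(w)-a(w')-a(w'')+a(w^\circ).$$
Here $w'$ and $w''$ omit the last and the first letter, respectively, $w^\circ$ is the interior, and the empty word is given the value $a=1$.

The claim is clear for single letters, so let $q\ge2$. If $a(w^\circ)=0$, all four terms in (a) vanish. Suppose that $a(w^\circ)=1$. If exactly one of $w',w''$ is admissible, then $b(w)=0$. If both are, then $b(w)=-1$ when $\Phi(w)\ge\lambda$, and $b(w)=0$ otherwise.

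If neither is admissible, then $b(w)=1$, and we must show that $\Phi(w)\ge\lambda$. Write $\Phi[i,j]$ for the value of $\Phi$ at $(\ell_i,\dots,\ell_j)$. Since $a(w^\circ)=1$, there are $j<q$ and $i>1$ with $\Phi[1,j]\ge\lambda$ and $\Phi[i,q]\ge\lambda$. If $i\le j$, the overlap lies in the interior, and
$$\Phi(w)=\Phi[1,j]+\Phi[i,q]-\Phi[i,j]>\lambda.$$
If $i>j$, then
$$\text{(b)}\qquad \Phi(w)\ge(\Phi[1,j]-t\ell_j)+(\Phi[i,q]-t\ell_i).$$
When $j=1$ the first bracket is $\Phi[1,1]/2\ge\lambda/2$. When $j>1$ the letter $\ell_j$ is interior, so $t\ell_j<\lambda/2$ and the bracket again is at least $\lambda/2$. The second bracket is treated in the same way, and (b) gives $\Phi(w)\ge\lambda$. □

**PROOF OF LEMMA 3.** We may take $\delta(\ell,\ell')=g\max(\ell,\ell')$, since decreasing $\delta$ preserves admissibility. This $\delta$ satisfies the triangle inequality, so deleting letters also preserves admissibility. Delete the letters which are at most 1. If none remain we are done, because $\lambda<1/2$. It therefore suffices to prove $\sum_i(\ell_i-1)\le1-2\lambda$ for every nonempty admissible word.

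Proposition 1 gives $\lambda<4t$. Hence, for $k\ge1$,
$$\text{(a)}\qquad \frac\lambda t\sum_{i=0}^{k-1}\omega^i=\lambda c_{2k-1}+\frac\lambda{2t}<\lambda c_{2k-1}+2.$$

First let $q=2k+1$. Let $y_0$ be twice the central letter, let $y_i$ be the sum of the two letters at distance $i$ from the center, and put $Y_i=y_0+\dots+y_i$. Apply admissibility to the centered subwords, bounding each maximum below by the letter nearer the center. We get $ty_0\le\lambda$ and $ty_i+gY_{i-1}\le\lambda$. The latter says that $Y_i\le\lambda/t+\omega Y_{i-1}$. Therefore
$$\sum_i\ell_i=Y_k-\frac{y_0}2\le\frac\lambda t\sum_{i=0}^{k-1}\omega^i+\Big(\omega^k-\frac12\Big)y_0.$$
The right side is affine in $y_0\in[0,\lambda/t]$. At the upper endpoint it equals $\lambda c_q$. At the lower endpoint it is 0 if $k=0$, and otherwise is less than $\lambda c_{q-2}+2$ by (a). In every case, subtracting $q$ and using (2.3) gives the claim.

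Now let $q=2k$. Let $y_1,\dots,y_k$ be the sums of symmetric pairs of letters, counted from the center. Put $Y_0=0$ and $Y_i=y_1+\dots+y_i$. The central maximum is at least $y_1/2$, so
$$ty_i+gy_1/2+gY_{i-1}\le\lambda,\qquad 1\le i\le k.$$
Thus $0\le y_1\le2\lambda/(2t+g)$, and by iteration
$$\sum_i\ell_i=Y_k\le\frac{\lambda-gy_1/2}t\sum_{i=0}^{k-2}\omega^i+\omega^{k-1}y_1.$$
The right side is affine in $y_1$. At the upper endpoint it equals $\lambda c_q$. At the lower endpoint it is 0 if $k=1$, and otherwise is less than $\lambda c_{q-3}+2$ by (a). Again (2.3) gives the claim. □

**PROOF OF LEMMA 4.** Condition on the $n$ values of $\mathcal D$, which are independent of the signs. Consider one observation which specifies $\Delta,\Delta',b$, and write $\pi=\zeta_\Delta\zeta_{\Delta'}$. Replace its bit $\epsilon$ by a report which, independently of everything else, discloses $\pi$ with probability $b^2$ and is blank otherwise. We claim that this cannot decrease $E[E(\vartheta|\mathrm{data})^2]$.

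Given all the other data, let $x$ and $y$ be the means of $\vartheta$ and $\pi$, and let $z$ be their covariance. If $|y|=1$, neither the bit nor the report is informative. Otherwise, since $\epsilon$ and $\pi$ are binary, the conditional second moments of the posterior mean of $\vartheta$ under the two schemes are
$$x^2+\frac{b^2z^2}{1-b^2y^2}\qquad\text{and}\qquad x^2+\frac{b^2z^2}{1-y^2}.$$
The second is at least the first, which proves the claim. The argument does not depend on the form of the other observations, so we may replace all the bits in turn.

Now join two cells whenever the product of their signs has been disclosed. If $R_0$ is not connected to $R_{q+1}$, reversing all signs in the component of $R_0$ preserves the data and reverses $\vartheta$. The posterior mean of $\vartheta$ is then zero. The left side of (4.5) is therefore at most the expected number of self-avoiding paths from $R_0$ to $R_{q+1}$.

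Different edges of a path require different observations. So the probability that a given path is present is at most the product over its edges of $na_i/(N_iN_{i+1})$, where the edge joins layers $i$ and $i+1$. Fix the layers $i_1,\dots,i_p\in\{1,\dots,q\}$ of the intermediate cells, and sum over the choices of these cells. The result is at most
$$n\prod_{\text{edges}}a_i\ \prod_{l=1}^p\frac n{N_{i_l}}\le4^{-p}\,n\prod_{i=0}^qa_i\prod_{i=1}^q\frac{4n}{N_i}.$$
The inequality holds because the path visits every layer and crosses between every two consecutive layers, while $a_i\le1$ and $4n/N_i\le1$. There are at most $2^p$ possible sequences of $p$ layers, and $\sum_{p\ge1}2^{-p}=1$. This proves (4.5). □
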